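\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{$\hfill\Box$\vspace{.1cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hs}{\mathcal{H}_s(M)}
\DeclareMathOperator{\sign}{sign}

\title{Recursive remnant control of Preisach operators with bounded sign-indefinite weights at the optimal deterministic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of steering the remnant of an unknown Preisach operator (its output at zero input) to a set-point, using pulses of limited amplitude and exact measurements of the remnant. Existing iterative laws need the weighting function to have one sign on the relays that the pulses can set. We give a recursive algorithm that only needs it to be bounded, and under which the remnant converges to every set-point in the interior of the reachable range. If the weighting function is $s$-H\"older ($s=0$ meaning bounded) and the set-point is at distance at least $\delta$ from the ends of the range, the sum of all absolute errors is $O(\delta^{-p})$, where $p=\max\{2/(s+1),1/2\}$. A terminating version comes within $\eps$ of any set-point of the closed range after $O(\eps^{-p})$ pulses. For every $s\geq0$, both orders are optimal in the worst case among deterministic laws that measure only remnants.
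\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{F}{erroelectric} and ferromagnetic materials keep a record of the fields that have been applied to them. The Preisach operator describes this record by a continuum of relays, each of which enters the output with a given weight \cite{Mayergoyz,Brokate}. Positive weights produce loops with a single orientation. The butterfly loops observed in the strain of piezoelectric materials are modeled with weights of both signs \cite{Multiloop}.

Feedback design for such systems has mostly relied on monotonicity. Examples are low-gain integral control \cite{Logemann}, approximate inversion by fixed-point iteration \cite{Iyer}, and adaptive inversion based on a piecewise constant estimate of the weights \cite{Tan}. These methods hold the output at its set-point by a sustained input.

In remnant control the set-point is held by the memory of the material, so that the input can be switched off. Vasquez-Beltran, Jayawardhana and Peletier \cite{Source} apply triangular pulses whose amplitudes $w_k\in[\beta_2,\alpha_2]$ are updated by
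\begin{equation}\label{eq:old}
 w_{k+1}=w_k-\lambda e_k,
\end{equation}
where $e_k$ is the remnant error after the $k$-th pulse. Their main result \cite[Prop.~4.2]{Source} states that $e_k\to0$ under three conditions, besides one on the initial interface. The weighting function is nonnegative on $[0,\alpha_2]\times[\beta_2,0]$. The set-point lies between the remnants left by the two extreme pulses. The gain satisfies $0<\lambda<2/\max\{\Gamma_+,\Gamma_-\}$, where $\Gamma_\pm$ are slope bounds computed from the weights. Keulen and Jayawardhana \cite{Keulen} later obtained faster convergence with Newton and secant updates, again for positive weights. In a related direction, Chen \cite{Chen} determines the number of queries needed to find the thresholds of a single relay.

In \cite{Source} a butterfly operator is handled by limiting the amplitudes to a rectangle on which the weight has one sign. This can give up part of the stroke, and for the symmetric butterfly of \cite[Example~3.4]{Multiloop} there is no such rectangle. Once both signs are allowed, the extreme remnants may be produced only by long alternating pulse sequences, which the controller has to find.

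In this paper we remove the sign condition. We keep the pulses, the interface condition and the exact measurements of \cite{Source}, and we extend its main result in three ways. Firstly, Proposition \ref{prop:main} shows that one algorithm, which is given no information on the weighting function, achieves $e_k\to0$ for every bounded weighting function and every set-point in the interior of the reachable range. It also does so for every set-point admitted in \cite{Source}. The end points of the range cannot be added in general (Section \ref{sec:example}). Secondly, the same proposition bounds the total error and the number of pulses for $s$-H\"older weights, with the exponent
\begin{equation}\label{eq:p}
 p=\max\left\{\frac{2}{s+1},\frac12\right\}.
\end{equation}
Thirdly, Proposition \ref{prop:lower} shows that no deterministic law that measures only remnants has a better worst-case order. In particular, smoothness helps up to $s=3$ and no further. As a complement, Proposition \ref{prop:gain} enlarges the gain range of \eqref{eq:old} for nonnegative weights to $\lambda<1/\Gamma_++1/\Gamma_-$, and shows that this threshold cannot be raised.

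\section{PRELIMINARIES}

We write $\nu(S)$ for the integral of a function $\nu$ over a planar set $S$, and $|J|$ for the length of an interval $J$. The letters $c$ and $C$ denote positive constants that depend only on the smoothness index $s$ and may change from line to line.

\subsection{The Preisach hysteresis operator}

For $\alpha\geq\beta$, the relay $\mathcal R_{\alpha,\beta}$ takes the value $+1$ when the input $u$ exceeds $\alpha$, takes the value $-1$ when $u$ is below $\beta$, and otherwise keeps its value. The initial values are fixed by a staircase interface $I_0$ that separates the relays at $+1$ from those at $-1$. Given an integrable weighting function $\mu$, the output is
\[
 y(t)=\iint_{\alpha\geq\beta}\mu(\alpha,\beta)\,
 \big(\mathcal R_{\alpha,\beta}(u,I_0)\big)(t)\dd\alpha\dd\beta .
\]
The input is a train of triangular pulses. The $k$-th pulse, $k\geq0$, goes from $0$ to $w_k$ and back to $0$. Its amplitude is limited to $[\beta_2,\alpha_2]$, where $\beta_2<0<\alpha_2$ are given.

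As in \cite{Source}, we assume throughout that $I_0$ passes through $(0,0)$ and $(\alpha_2,\beta_2)$. Two preliminary pulses of amplitudes $\alpha_2$ and $\beta_2$ always produce such an interface. A pulse can then leave a lasting change only in the relays of the rectangle $[0,\alpha_2]\times[\beta_2,0]$.

Except in Proposition \ref{prop:gain}, we measure positive amplitudes in units of $\alpha_2$ and negative ones in units of $|\beta_2|$, so that $w_k\in[-1,1]$. Null sets being irrelevant, the rectangle becomes $Q=[0,1)^2$ with the weight
\[
 \nu(a,b)=2\alpha_2|\beta_2|\,\mu(\alpha_2a,\beta_2b).
\]
The \emph{state} is the set $S\subseteq Q$ of relays at $+1$. It belongs to the family $\mathcal S$ of \emph{monotone} sets, for which $(a,b)\in S$ implies $(a',b')\in S$ whenever $0\leq a'\leq a$ and $b\leq b'<1$. A pulse of amplitude $w$ maps $S$ to
\[
 T_wS=\begin{cases}
 S\cup\{(a,b)\in Q\mid a<w\},& w\geq0,\\
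 S\setminus\{(a,b)\in Q\mid b<-w\},& w\leq0.
 \end{cases}
\]
In particular $T_1S=Q$ and $T_{-1}S=\emptyset$. The remnant in the state $S$ is
\[
 \gamma(S)=\gamma(\emptyset)+\nu(S).
\]

\subsection{The remnant control problem}

Let $S_k$ be the state after the $k$-th pulse, let $\gamma_d$ be the set-point, and put $e_k=\gamma(S_k)-\gamma_d$. A \emph{law} is a deterministic rule that computes each $w_k$ from $\gamma_d$, $y(0)$ and $e_0,\dots,e_{k-1}$. Thus a law reads the output only between pulses.

Every remnant lies in the \emph{reachable range} $[\gamma_*,\gamma^*]$, where
\[
 \gamma_*=\inf_{S\in\mathcal S}\gamma(S),\qquad
 \gamma^*=\sup_{S\in\mathcal S}\gamma(S).
\]
The \emph{margin} of a set-point in this range is $\min\{\gamma_d-\gamma_*,\gamma^*-\gamma_d\}$. If $\nu\geq0$, the range is $[\gamma(\emptyset),\gamma(Q)]$, which is the interval of set-points considered in \cite{Source}.

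For $M>0$, let $\mathcal H_0(M)$ be the class of measurable $\nu$ with $|\nu|\leq M$. For $s=d+\rho$ with an integer $d\geq0$ and $0<\rho\leq1$, let $\Hs$ be the class of $\nu$ whose partial derivatives of orders $0,\dots,d$ are bounded by $M$, those of order $d$ being $\rho$-H\"older with constant $M$. In all cases $\gamma^*-\gamma_*\leq M$. For $s>3$ we have $\Hs\subseteq\mathcal H_3(2M)$.

\section{THE PROPERTIES OF THE REACHABLE RANGE}

In this section we show that $O(n^2)$ pulses suffice both to estimate the remnants of all states and to reproduce any one of them, with an error of order $n^{-s-1}$ when $s\leq3$. We call a sequence of amplitudes
\[
 W=(1,-1,a_1,-b_1,\dots,a_q,-b_q)
\]
a \emph{word} if $1\geq a_1\geq\dots\geq a_q\geq0$ and $1\geq b_1\geq\dots\geq b_q\geq0$, and we put
\[
 S(W)=\bigcup_{i=1}^q\,[0,a_i)\times[b_i,1).
\]
We also let $F(a,b)=\nu([0,a)\times[0,b))$. The first lemma restates for pulses the classical wiping-out property and the measurement of the Everett function \cite{Mayergoyz}.

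\begin{lemma}\label{lem:words}
Let a word $W$ be applied to an arbitrary state.
\begin{itemize}
\item[(i)] The final state is $S(W)$.
\item[(ii)] If $r,w$ are consecutive entries of $W$ and $B$ is the state after $r$, then $T_rT_{xw}B=B$ for all $x\in[0,1]$.
\item[(iii)] If $W=(1,-1,a,-b)$, then the third remnant minus the fourth equals $F(a,b)$.
\end{itemize}
\end{lemma}
\begin{proof}
The state after $(1,-1)$ is empty. The pair $(a_i,-b_i)$ adds $[0,a_i)\times[b_i,1)$, and it preserves the earlier rectangles because $b_i\leq b_j$ for $j<i$. This proves (i). In (iii) the last two states are $[0,a)\times[0,1)$ and $[0,a)\times[b,1)$.

Claim (ii) is clear if $r$ is one of the first two entries, since $T_{\pm1}$ are constant maps. If $(r,w)=(a_i,-b_i)$, then $B$ contains $\{a<a_i\}$ and misses $[a_i,1)\times[0,b_i)$. Whatever $T_{xw}$ removes thus lies in $\{a<a_i\}$, and $T_r$ puts back exactly this part. If $(r,w)=(-b_i,a_{i+1})$, then $B$ misses $\{b<b_i\}$ and contains $[0,a_{i+1})\times[b_i,1)$. Whatever $T_{xw}$ adds thus lies in $\{b<b_i\}$, and $T_r$ removes exactly this part.
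\end{proof}

Let $\mathcal W_n$ be the finite set of words with $q=2n^2$ whose entries are integer multiples of $n^{-4}$.

\begin{proposition}\label{prop:write}
Let $0\leq s\leq3$, $\nu\in\Hs$ and $n\geq1$. For every $S\in\mathcal S$ there is $W\in\mathcal W_n$ such that
\[
 |\nu(S)-\nu(S(W))|\leq CMn^{-s-1}.
\]
\end{proposition}
\begin{proof}
Up to a null set, $S=\{b\geq g(a)\}$ for a nondecreasing function $g:[0,1)\to[0,1]$. Put $m=n^2$. The map $a\mapsto a+g(a)$ is increasing with values in $[0,2)$. The preimages of the intervals $[j/m,(j+1)/m)$ therefore partition $[0,1)$ into at most $2m$ intervals $J$, and on each of them both $a$ and $g(a)$ vary by at most $1/m$. We discard those of length zero.

Let $\bar g$ be equal on each $J$ to the mean of $g$ over $J$, and let $\bar S=\{b\geq\bar g(a)\}$. On $J\times[0,1)$, the difference of the indicator functions of $S$ and $\bar S$ has integral zero, and it is supported in a rectangle of width $|J|\leq1/m$ and height at most $1/m$. We may thus subtract from $\nu$ its value at one point of this rectangle. The oscillation of $\nu$ on the rectangle is at most $CMm^{-\min\{s,1\}}$. Summing over $J$ gives
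\[
 |\nu(S)-\nu(\bar S)|\leq CMm^{-1-\min\{s,1\}}\leq CMn^{-s-1},
\]
because $2+2\min\{s,1\}\geq s+1$ for $s\leq3$.

The step function $\bar g$ is nondecreasing. List the intervals $J$ from right to left, let $a_i$ be the right end point of the $i$-th one and $b_i$ the value of $\bar g$ on it, and append zeros until $q=2m$. This gives a word whose final state is $\bar S$ up to a null set. Now round all $a_i$ down to multiples of $n^{-4}$, which changes each horizontal section of the state by at most $n^{-4}$. Then do the same with the $b_i$, which changes each vertical section by at most $n^{-4}$. The result is a word in $\mathcal W_n$, and the additional error is at most $2Mn^{-4}\leq 2Mn^{-s-1}$.
\end{proof}

We next estimate $\nu(S)$ from measurements. Divide $Q$ into $n^2$ half-open square cells of side $1/n$, and each cell into nine equal subsquares. The values
\begin{equation}\label{eq:data}
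 F\Big(\frac{i}{3n},\frac{j}{3n}\Big),\qquad 1\leq i,j\leq3n,
\end{equation}
determine the integral of $\nu$ over each subsquare by inclusion and exclusion. On each cell, let $\nu_n$ be the polynomial of degree at most two in each variable that has the same nine integrals as $\nu$. This polynomial exists and is unique. Indeed, a quadratic in one variable with zero integral over three disjoint intervals has three zeros and vanishes. The $3\times3$ matrix of the one-dimensional problem is therefore invertible, and so is its Kronecker square.

\begin{proposition}\label{prop:read}
Let $0\leq s\leq3$, $\nu\in\Hs$ and $n\geq1$. Then
\[
 \sup_{S\in\mathcal S}|\nu(S)-\nu_n(S)|\leq CMn^{-s-1}.
\]
\end{proposition}
\begin{proof}
On a cell, the map $\nu\mapsto\nu_n$ is a linear projection. By scaling, its norm for the supremum norm does not depend on $n$. The Taylor polynomial of $\nu$ of degree $d\leq2$ at the center of the cell (the zero polynomial if $s=0$) is within $CMn^{-s}$ of $\nu$, and it is fixed by the projection. Hence $|\nu-\nu_n|\leq CMn^{-s}$.

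The function $\nu-\nu_n$ has integral zero over each cell. Only the cells that meet both $S$ and its complement can therefore contribute to $\nu(S)-\nu_n(S)$. Index the cells by their column $i$ and row $j$. If $S$ meets the cell $(i,j)$, then it contains every cell $(i',j')$ with $i'<i$ and $j'>j$. So there is at most one contributing cell for each of the $2n-1$ values of $i+j$, and each contributes at most $CMn^{-s-2}$.
\end{proof}

\section{THE RECURSIVE ALGORITHM FOR WEIGHTS OF ARBITRARY SIGN}

The algorithm is given the set-point $\gamma_d$ and a tolerance $\eps\geq0$, where $\eps=0$ corresponds to asymptotic regulation. It is not given $s$, $M$ or the margin. As soon as $|e_k|\leq\eps$, it \emph{stops}, which means that all later amplitudes are zero. Its first pulse is $w_0=1$, and we write $\sigma=\sign e_0$.

\emph{Search stage.} For $n=1,2,4,\dots$, perform the following round.
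\begin{itemize}
\item[(a)] Apply the $9n^2$ words $(1,-1,\frac{i}{3n},-\frac{j}{3n})$, $1\leq i,j\leq3n$. Read off \eqref{eq:data} by Lemma \ref{lem:words}(iii) and compute $\nu_n$.
\item[(b)] Apply a word $W_n$ that minimizes $\sigma\nu_n(S(W))$ over $W\in\mathcal W_n$, with ties broken by a fixed rule.
\end{itemize}
The search is interrupted at the first index $\kappa$ with $\sigma e_\kappa\leq\eps$, even in the middle of a word. With $b_0=1$, the set $S(W)$ is the disjoint union of the rectangles $[0,a_i)\times[b_i,b_{i-1})$. Hence $W_n$ can be found by dynamic programming over the pairs $(a_i,b_i)$, with a number of arithmetic operations polynomial in $n$.

If the algorithm does not stop at $\kappa$, then $\kappa\geq1$ and $\sigma e_{\kappa-1}>0>\sigma e_\kappa$. The first pulse of any word reproduces the error $e_0$, so $r=w_{\kappa-1}$ and $w=w_\kappa$ are consecutive entries of one word. Put $B=S_{\kappa-1}$ and
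\[
 f(x)=\sigma\big(\gamma(T_{xw}B)-\gamma_d\big),\qquad x\in[0,1].
\]
The values $f(0)>0>f(1)$ have been measured. The states $T_{xw}B$ and $T_{x'w}B$ differ inside a strip of area at most $|x-x'|$, so $f$ is $M$-Lipschitz if $|\nu|\leq M$. It need not be monotone. By Lemma \ref{lem:words}(ii), the pulse $r$ takes each of these states back to $B$.

\emph{Regulation stage for $\eps>0$.} Perform bisection for $f$ on $[0,1]$, measuring each new value $f(x)$ by the two pulses $r$ and $xw$.

\emph{Regulation stage for $\eps=0$.} Set $x=0$ and $\lambda=1/(2f(0)-2f(1))$, and apply $r$. Then repeat the following trial. Apply the pulse $x'w$, where
\begin{equation}\label{eq:new}
 x'=\min\{1,\;x+\lambda f(x)\}.
\end{equation}
If $f(x')\geq0$, \emph{accept} the trial and replace $x$ by $x'$. Otherwise \emph{reject} it: keep $x$, apply $r$, and replace $\lambda$ by
\begin{equation}\label{eq:gainupdate}
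 \frac{x'-x}{2\big(f(x)-f(x')\big)}.
\end{equation}
The state before a trial is $B$ or $T_{xw}B$, and $x'>x$. The trial therefore produces $T_{x'w}B$ and does measure $f(x')$.

Bisection alone would not give $e_k\to0$, since it returns to $B$ infinitely often. Rule \eqref{eq:new} is the law \eqref{eq:old}, run from a state and with a sign that were found by the search. The approach from one side is in the spirit of the fixed-point algorithm of \cite{Iyer}, and \eqref{eq:gainupdate} is a form of backtracking \cite{Armijo}.

\begin{lemma}\label{lem:reg}
Let $|\nu|\leq M$ and $\eps=0$, and suppose that the regulation stage is reached. Then only finitely many trials are rejected, and $\sum_{k\geq\kappa}|e_k|\leq6M$.
\end{lemma}
\begin{proof}
Count the pulse $\kappa$ as a rejected trial with $x=0$ and $x'=1$, which agrees with the initial value of $\lambda$. Let $K_0,K_1,\dots$ be the values of $1/\lambda$ after the successive rejections. By \eqref{eq:gainupdate} we have $0<K_j\leq2M$. At the rejection $j\geq1$ we have $x'-x\leq f(x)/K_{j-1}$ and $f(x')<0$, so $K_j>2K_{j-1}$. There are thus finitely many rejections, and $\sum_jK_j\leq4M$.

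The $j$-th rejected pulse has absolute error $|f(x')|\leq f(x)-f(x')\leq K_j/2$. The pulse $r$ that follows it has absolute error $f(0)\leq K_0/2\leq K_j/2$. Together, all these pulses contribute at most $4M$.

Let $x_0=0$ and let $x_1<x_2<\cdots$ be the accepted points. This sequence is infinite unless it ends at a zero of $f$. Since $f(1)<0$, every $x_i$ is less than $1$, so the minimum in \eqref{eq:new} is inactive at accepted trials. As $1/\lambda\leq2M$, we get $0\leq f(x_i)\leq2M(x_{i+1}-x_i)$. The accepted pulses therefore contribute at most $2M$.
\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Let $s\geq0$ and $\nu\in\Hs$, and let $p$ be given by \eqref{eq:p}. Let $\gamma_d\in[\gamma_*,\gamma^*]$ have margin at least $\delta\geq0$.
\begin{itemize}
\item[(i)] If $\eps=0$ and $\delta>0$, then $e_k\to0$ and
\[
 \sum_{k=0}^\infty|e_k|\leq CM\Big(\frac M\delta\Big)^{p}.
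\]
\item[(ii)] If $\eps=0$ and $\gamma_d$ lies in the closed interval with end points $\gamma(\emptyset)$ and $\gamma(Q)$, then $e_k\to0$ and $\sum_k|e_k|\leq7M$.
\item[(iii)] If $0<\eps\leq M$, then the algorithm stops with $|e_k|\leq\eps$ after at most
\[
 C\Big(\frac{M}{\delta+\eps}\Big)^{p}+2\log_2\frac M\eps
\]
pulses.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $s\leq3$, so that $p=2/(s+1)$. We first bound the length of the search when $\delta+\eps>0$ and $\eps\leq M$. If $e_0=0$ there is nothing to prove. We take $\sigma=1$, the case $\sigma=-1$ being the same with $\gamma^*$ in place of $\gamma_*$.

Suppose that round $n$ is completed and that its last error still exceeds $\eps$. For $S\in\mathcal S$, let $W\in\mathcal W_n$ be given by Proposition \ref{prop:write}. Since $\nu_n(S(W_n))\leq\nu_n(S(W))$, two applications of Proposition \ref{prop:read} give
\[
 \nu(S(W_n))\leq\nu(S)+CMn^{-s-1}.
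\]
Taking the infimum over $S$ and using Lemma \ref{lem:words}(i), we obtain
\[
 \eps<\gamma(S(W_n))-\gamma_d\leq-\delta+CMn^{-s-1}.
\]
Thus $n^{s+1}<CR$, where $R=M/(\delta+\eps)$. Note that $R\geq2/3$, because $\delta\leq M/2$. It follows that the search is interrupted in a round with $n\leq CR^{1/(s+1)}$. Round $n$ has $40n^2+2$ pulses and $n$ doubles between rounds, so
\begin{equation}\label{eq:kappa}
 \kappa+1\leq CR^{p}.
\end{equation}

All errors satisfy $|e_k|\leq\gamma^*-\gamma_*\leq M$. Hence \eqref{eq:kappa} and Lemma \ref{lem:reg} give the bound in (i), which implies $e_k\to0$.

In (ii) we have $S_0=Q$ and, unless $e_0=0$, $S_1=\emptyset$. So $\kappa\leq1$, and the claim follows from $|e_0|\leq M$ and Lemma \ref{lem:reg}.

In (iii) the $j$-th midpoint of the bisection is within $2^{-j}$ of a zero of $f$, so its absolute error is at most $M2^{-j}$. At most $1+\log_2(M/\eps)$ midpoints are needed, at two pulses each. Adding \eqref{eq:kappa} proves (iii).
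\end{proof}

Part (ii) covers every weighting function and every set-point of \cite[Prop.~4.2]{Source}, and no gain has to be chosen. If one prefers to keep a constant gain for nonnegative weights, its admissible range can be enlarged as well. For this statement we return to the original units. The slope bounds of \cite{Source} are
\[
 \Gamma_+=2\max_{\alpha}\int_{\beta_2}^0\mu\dd\beta,\qquad
 \Gamma_-=2\max_{\beta}\int_0^{\alpha_2}\mu\dd\alpha,
\]
with $\alpha\in[0,\alpha_2]$ and $\beta\in[\beta_2,0]$. To respect the amplitude limits, we clip the right-hand side of \eqref{eq:old} to $[\beta_2,\alpha_2]$.

\begin{proposition}\label{prop:gain}
Let $\mu$ be continuous and nonnegative on $[0,\alpha_2]\times[\beta_2,0]$, with $\Gamma_\pm>0$. Let $w_0\in[\beta_2,\alpha_2]$ and $\gamma_d\in[\gamma_*,\gamma^*]$. If $0<\lambda<1/\Gamma_++1/\Gamma_-$, then the clipped law \eqref{eq:old} gives $e_k\to0$. Conversely, given numbers $\Gamma_\pm>0$ and $\lambda>1/\Gamma_++1/\Gamma_-$, convergence fails for some such $\mu$, $w_0$ and $\gamma_d$ with slope bounds at most $\Gamma_\pm$.
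\end{proposition}
\begin{proof}
If $w_{k+1}\geq w_k$, the pulse $w_{k+1}$ can only change relays with $\max\{w_k,0\}\leq\alpha<w_{k+1}$, and only to $+1$. Hence $e_k\leq0$ implies $0\leq e_{k+1}-e_k\leq\lambda\Gamma_+|e_k|$. In the same way, $e_k\geq0$ implies $0\leq e_k-e_{k+1}\leq\lambda\Gamma_-|e_k|$. So a zero error persists, and $|e_k|$ does not increase while the sign is unchanged. At a change of sign, $|e_k|$ is multiplied by at most $\lambda\Gamma_+-1$ or $\lambda\Gamma_--1$, alternately.

If there are infinitely many changes of sign, both factors are positive. Their product is less than one by the assumption on $\lambda$, and so $e_k\to0$. Otherwise, unless the error vanishes, we have, say, $e_k<0$ for all $k\geq k_0$. Then $w_k<\alpha_2$ for these $k$, because the pulse $\alpha_2$ leaves the remnant $\gamma^*$. No clipping occurs, and $\lambda\sum_{k\geq k_0}|e_k|\leq\Delta$, where $\Delta=\alpha_2-\beta_2$.

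For the converse, choose positive integers $i,j$ with $\lambda\Gamma_+j>i+j$ and $\lambda\Gamma_-i>i+j$. After multiplying them by a common integer, we have $\Delta/i<\alpha_2$ and $\Delta/j<|\beta_2|$. The number $m=(\Delta/i+\Delta/j)/\lambda$ is less than both $\Gamma_+\Delta/i$ and $\Gamma_-\Delta/j$. A product of two nearly uniform continuous densities thus gives a function $2\mu\geq0$ of integral $m$, supported in
\[
 [\alpha_2-\Delta/i,\alpha_2]\times[\beta_2,\beta_2+\Delta/j],
\]
whose slope bounds are at most $\Gamma_\pm$. Take $w_0=\beta_2$ and $\gamma_d=\gamma_*+\Delta/(\lambda i)$. The amplitude rises to $\alpha_2$ in $i$ equal steps. The error changes only at the last of them, to $\Delta/(\lambda j)$. The amplitude then falls to $\beta_2$ in $j$ equal steps, and the cycle repeats.
\end{proof}

\section{THE OPTIMALITY OF THE ALGORITHM}

We now show that the exponent \eqref{eq:p} cannot be improved. For $s<3$ we use the standard method of hiding small smooth bumps from a deterministic algorithm (see, e.g., \cite{Novak}). Two points are specific to our problem. The bumps must lie along one monotone curve in order to enlarge the reachable range. Moreover, a remnant depends on all corners of the interface, so we have to limit what a single pulse can reveal.

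Put $D_0=[0,\frac12)^2$ and $D_1=[\frac12,1)^2$, and divide $D_1$ into $n^2$ equal half-open square cells. A cell $Z=X\times Y$ is \emph{bent} for $S$ if $S\cap Z$ is neither of the form $X'\times Y$ nor of the form $X\times Y'$. Empty and full cells are not bent.

\begin{lemma}\label{lem:bent}
For $S\in\mathcal S$ and $w\in[-1,1]$, at most one cell is bent for $T_wS$ but not for $S$.
\end{lemma}
\begin{proof}
Let $w\geq0$. A cell $X\times Y$ with $w\notin X$ is filled or left unchanged. In the column with $w\in X$, if there is one, the form $X'\times Y$ is preserved. A newly bent cell must therefore lie in this column and meet $S$ in $X\times Y'$ with $\emptyset\neq Y'\neq Y$. By monotonicity, all cells above such a cell are full and all cells below it are empty, so it is unique. For $w<0$ the same argument applies to the row that contains $b=-w$.
\end{proof}

\begin{proposition}\label{prop:lower}
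For every $s\geq0$ there is $c>0$ with the following property. Let $0<\eta\leq cM$ and consider any law, which may depend on $s$, $M$ and $\eta$. There are a smooth $\nu\in\Hs$ and a set-point of margin at least $\eta$ such that, starting from the empty state, one of the following holds:
\begin{itemize}
\item $|e_k|>\eta$ for all $k$;
\item the first index with $|e_k|\leq\eta$ is preceded by at least $c(M/\eta)^p$ indices with $|e_k|\geq cM$.
\end{itemize}
For $s\geq3$, the weight and the set-point do not depend on the law.
\end{proposition}
\begin{proof}
Fix a smooth $\psi$ with compact support in $(0,1)$ and $\psi(\frac12)=1$. For a square $Z\subseteq Q$ with side $h$ and lower left corner $(a_0,b_0)$, put
\[
 \phi_Z(a,b)=-h^s\,\psi'\Big(\frac{a-a_0}{h}\Big)\,\psi'\Big(\frac{b-b_0}{h}\Big).
\]
This function has integral zero along every horizontal and every vertical line. Its integral over the upper left quarter of $Z$ is $h^{s+2}$. By scaling, any sum of such functions over disjoint squares belongs to $\mathcal H_s(C)$.

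We use weights of the form $\nu=A(\phi_{D_0}+\chi)$, where $\chi\in\mathcal H_s(C)$ is smooth, is supported in $D_1$ and has integral zero. Here $A=c_0M$, with $c_0>0$ depending only on $s$ and so small that $\nu\in\Hs$. We take $\mu=0$ outside the rectangle, so that $\gamma(\emptyset)=-\nu(Q)/2=0$. Let
\[
 G_0=A\sup_{S\in\mathcal S}\phi_{D_0}(S),\qquad
 G_1=A\sup_{S\in\mathcal S}\chi(S).
\]
Then $G_0\geq2^{-s-2}A$, and we may assume $\eta\leq G_0$. For $S,S'\in\mathcal S$, the set
\[
 (S\cap D_0)\cup(S'\cap D_1)\cup\big([0,\tfrac12)\times[\tfrac12,1)\big)
\]
is monotone. Hence $\gamma^*=G_0+G_1$, while $\gamma_*\leq0$.

Call a pulse \emph{large} if $|w_k|>\frac12$. A large pulse fills or empties $D_0$, so that $\phi_{D_0}(S_k)=0$. The other pulses do not change the state in $D_1$. Let $k_N$ be the index of the $N$-th large pulse, or $\infty$ if there is none. It suffices to find $\chi$, $\gamma_d$ and an integer $N\geq c(M/\eta)^p$ such that
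\begin{align}
 &G_0\leq\gamma_d\leq G_0+G_1-\eta,\label{eq:goal1}\\
 &A\chi(S_k)\leq\gamma_d-G_0-2\eta\quad\text{for all }k\leq k_N.\label{eq:goal2}
\end{align}
Indeed, \eqref{eq:goal1} gives a margin of at least $\eta$. By \eqref{eq:goal2} we have $e_k\leq-2\eta$ for all $k\leq k_N$, and $e_k\leq-G_0$ after each large pulse among them.

\emph{The case $s<3$.} Let $n$ be the largest integer with $A(2n)^{-s-1}\geq24\eta$. For small $c$ we have $n\geq2$. Put $N=\lfloor n^2/2\rfloor$, which is at least $c(M/\eta)^{2/(s+1)}$, and $\gamma_d=G_0+2\eta$.

Run the law with this set-point on the weight $A\phi_{D_0}$. No cell is bent for the empty state. By Lemma \ref{lem:bent}, at most $N$ cells are bent for one or more of the states $S_k$, $k\leq k_N$. At least $n^2/2$ cells remain, and one of the $2n-1$ diagonals of cells parallel to $b=a$ contains at least $n/4$ of them. Let $\chi$ be the sum of $\phi_Z$ over the remaining cells $Z$ of this diagonal.

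If $Z$ is not bent for $S$, then $\phi_Z(S)=0$. Thus $\chi(S_k)=0$ for $k\leq k_N$. By induction on $k$, the law receives the same measurements and produces the same pulses up to $k_N$ when the weight is $A(\phi_{D_0}+\chi)$. This proves \eqref{eq:goal2}.

Let $(a_Z,b_Z)$ be the centers of the chosen cells. The monotone set $\bigcup_Z[0,a_Z)\times[b_Z,1)$ meets each chosen cell exactly in its upper left quarter. The cells have side $1/(2n)$, so
\[
 G_1\geq A\,\frac n4\,(2n)^{-s-2}=\frac A8(2n)^{-s-1}\geq3\eta .
\]
This proves \eqref{eq:goal1}.

\emph{The case $s\geq3$.} Let $\chi(a,b)=\zeta(a)\zeta(b)(b-a)$, where $\zeta\geq0$ is a fixed smooth function that has compact support in $(\frac12,1)$ and equals $1$ on $[\frac58,\frac78]$. Since $\{b\geq a\}$ is monotone, $G_1$ is the integral of the positive part of $A\chi$. Let $N$ be the largest integer with $A\geq1152\,\eta\,(N+1)^2$. For small $c$ we have $N\geq c(M/\eta)^{1/2}$. Put $\gamma_d=G_0+G_1-\eta$.

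The numbers $|w_k|$, $k\leq k_N$, cut $(\frac58,\frac78)$ into at most $N+1$ open intervals $J$. Each of these pulses acts in the same way on all relays of $J\times J$. The square $J\times J$ is therefore full or empty in $S_k$, and it contributes zero to $\chi(S_k)$. On the other hand, the positive part of $\chi$ has integral $|J|^3/6$ over it. By convexity,
\[
 G_1-A\chi(S_k)\geq\frac A6\sum_J|J|^3\geq\frac{A}{384(N+1)^2}\geq3\eta
\]
for $k\leq k_N$, which is \eqref{eq:goal2}. Finally $G_1\geq A/384\geq\eta$, which gives \eqref{eq:goal1}.
\end{proof}

Let $E_s(M,\delta)$ be the infimum over all laws of the worst-case value of $\sum_k|e_k|$, where the worst case is over all $\nu\in\Hs$, all initial states and all set-points of margin at least $\delta$. Let $N_s(M,\eps)$ be the corresponding infimum for the number of pulses needed to obtain $|e_k|\leq\eps$, with all set-points in $[\gamma_*,\gamma^*]$ allowed.

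\begin{corollary}
For every $s\geq0$ and $0<\delta,\eps\leq cM$,
\begin{align*}
 cM(M/\delta)^p&\leq E_s(M,\delta)\leq CM(M/\delta)^p,\\
 c(M/\eps)^p&\leq N_s(M,\eps)\leq C(M/\eps)^p.
\end{align*}
\end{corollary}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:main}(i) and (iii). The lower bounds follow from Proposition \ref{prop:lower} with $\eta=\delta$ and $\eta=\eps$. In its first alternative, both costs are infinite.
\end{proof}

For $s<3$ the cost is set by the measurements needed to learn the weight. For $s\geq3$ it is set by the length of the staircase that has to be written, and a complete model of the operator would not lower its order.

\section{EXAMPLE}\label{sec:example}

We illustrate the results on symmetric butterfly operators, for which the range can be computed exactly. Let $\nu(a,b)=\theta(a-b)$, where $\theta$ is bounded, measurable, odd and positive on $(0,1)$, and let $\gamma(\emptyset)=0$. This weight takes both signs in every rectangle with a corner at the origin. The sign conditions of \cite{Source,Keulen} therefore fail for every choice of amplitude limits $\beta_2<0<\alpha_2$.

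If a monotone set contains $(a,b)$ with $a>b$, then it also contains $(b,a)$. Hence $\gamma^*=0=\gamma(Q)$, and $\gamma_*$ is attained by the set $\{b\geq a\}$. The choice $\theta=2\sign$ is the operator of \cite[Example~3.4]{Multiloop} with unit amplitude, and its reachable range is $[-1,0]$. A full pulse followed by a pulse of the opposite sign and size $x$ leaves the remnant $-2x(1-x)$. A scheme that resets and then tunes one amplitude thus covers only $[-\frac12,0]$. By Proposition \ref{prop:main}(i) and (ii), our algorithm converges to every set-point in $(-1,0]$.

The missing end point is not a defect of the algorithm. For every $\theta$ as above, including the smooth choice $\theta(z)=z$, no pulse sequence starting from the empty state gives $\gamma(S_k)\to\gamma_*$. To see this, note that if a square $J\times J$ is full or empty in $S$, then $\gamma(S)-\gamma_*$ is at least half the integral of $|\nu|$ over that square. If $|w_k|\geq\omega>0$ infinitely often, this applies infinitely often with $J=(0,\omega)$. Otherwise $w_k\to0$, some open interval $J\subset(\frac12,1)$ contains no $|w_k|$, and it applies for all $k$ with this $J$. So the condition $\delta>0$ in Proposition \ref{prop:main}(i) cannot be dropped.

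\section{CONCLUSIONS}

The remnant of a Preisach operator with an unknown bounded weighting function can be regulated to any interior point of its reachable range, whatever the sign of the weights. For $s$-H\"older weights we have determined, up to constant factors, the worst-case total error and number of pulses for deterministic laws with exact remnant measurements. One algorithm attains these orders for all $s\geq0$. We have not treated measurement noise. For $s<3$, our lower bound does not cover randomized laws or laws that also record the output during the pulses.

\end{document}
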